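\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exact controllability of an ABC fractional thermistor]{%
Exact controllability near equilibria of a one-dimensional ABC fractional
thermistor with nonsmooth resistivity at small voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which temperatures can be reached exactly in the one-dimensional
nonlocal thermistor problem with an ABC (Atangana--Baleanu--Caputo) time
derivative, the controls being the heat transfer coefficients at the two ends.
The voltage is small, and the resistivity is smooth except at one positive
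temperature, where its $r$th derivative jumps. Fix an equilibrium that avoids
this temperature. We prove that, given enough time and a wide enough range of
controls, each nonnegative initial state in $W^{r+3,\infty}$ can be steered
exactly to every profile in a $W^{r+5,\infty}$-neighborhood of the equilibrium.
Both spaces are sharp in the H\"older scale. The singularity is necessary: for
a smooth resistivity, the reachable set contains no ball of any space $C^{n}$.
\end{abstract}

\maketitle

% ---------------------------------------------

\section{Introduction}

Fractional time derivatives model media that remember their past. The ABC
derivative \cite{AB} does so through a bounded Mittag--Leffler kernel with an
algebraic tail. Because the kernel is bounded, the corresponding heat equation
smooths very little. Because the tail is algebraic, old temperatures are
forgotten slowly. Both features suggest that such a medium is hard to control
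from its boundary.

Sidi Ammi and Torres \cite{ST} used this derivative in the nonlocal thermistor
problem, with the heat transfer coefficient as control. On $\Omega=(0,1)$,
their system is
\begin{equation}
\label{eq:sys}
\begin{split}
{}^{ab}_{0}D_{t}^{\alpha}u-u_{xx}
&=\frac{\lambda f(u)}{\left(\int_{\Omega}f(u)\,dx\right)^{2}}
\quad\text{in }\Omega\times(0,T),\\
u_{x}(0,t)&=\beta_{0}(t)u(0,t),\qquad u_{x}(1,t)=-\beta_{1}(t)u(1,t),
\end{split}
\end{equation}
with initial temperature $u_{0}$ and $\alpha\in(0,1)$. In one dimension the
nonlocal source comes from eliminating the electric potential, $f$ is the
resistivity, and $\lambda>0$ is proportional to the square of the voltage
\cite{Lacey}. In \cite{ST} the state equation is posed for a merely Lipschitz
$f$, so corners are allowed. This is physically relevant: in current-limiting
thermistors the resistivity starts to rise abruptly at a switching, or Curie,
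temperature \cite{FFH}.

The subject of \cite{ST}, as of \cite{DMA} for the linear equation, is the
minimization of a cost. Here we ask a different question: \emph{can the cooling
be scheduled so that the temperature at time $T$ is exactly a prescribed
profile?}

Earlier work points to a negative answer. With controls acting on the boundary
or in a fixed subregion, null controllability fails for linear heat equations
with memory \cite{IP,GI,SV}, for Caputo diffusion \cite{CEM}, and for equations
of Sobolev--Galpern type \cite{Micu,CS}; see the survey \cite{CCEM}. The known
remedy is an interior control whose support moves across the whole domain
\cite{CZZ,CS,KS}. Problem \eqref{eq:sys} has no such actuator. In fact, when
$f$ is constant, no equilibrium can be steered to a different one.

We show that a singularity of $f$ supplies the missing actuator. Suppose that
$f$ is smooth except at a temperature $\theta>0$, where $f^{(r)}$ jumps; a
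corner corresponds to $r=1$. Then $\partial_{x}^{r+3}u$ has a Dirac mass on the
isotherm $\{u=\theta\}$. As the isotherm moves, the memory records this mass
with a density inversely proportional to the speed, and the speed can be
prescribed from the boundary. For small $\lambda$, large $T$ and a wide enough
range of controls, this yields exact controllability from any nonnegative
$u_{0}\in W^{r+3,\infty}$ to a $W^{r+5,\infty}$-ball around any equilibrium
that avoids $\theta$ (Theorem~\ref{thm:main}). We know of no earlier result in
which a nonlinearity removes the need for a moving control in a diffusion
equation with memory.

Three ideas in the proof are borrowed. Leaving an equilibrium and coming back
in order to gain controllability is Coron's return method \cite{Coron}. Slow
motion along a path of equilibria is the quasi-static deformation used by Coron
and Tr\'elat \cite{CT} for the semilinear heat equation. The principle that the
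actuator must sweep the domain comes from the works on moving controls cited
above.

The paper proceeds as follows. Section~\ref{sec:2} fixes the setting. In
Section~\ref{sec:3} we solve \eqref{eq:sys} and study the regularity of time
averages. Section~\ref{sec:4} shows how to prescribe the motion of the
isotherm. Exact controllability is proved in Section~\ref{sec:5}, and its
sharpness in Section~\ref{sec:6}.

% ---------------------------------------------

\section{Preliminary results}
\label{sec:2}

Given $0<m<M$, a control $\beta=(\beta_{0},\beta_{1})$ is \emph{admissible} if
it is continuous with values in $[m,M]^{2}$. Our object is the reachable set
$$
\mathcal{A}_{T}(u_{0})=\{u(T): u \text{ solves \eqref{eq:sys} for some
admissible }\beta\}.
$$
We write $X^{j}=W^{j,\infty}(\Omega)$, with norm $\|\cdot\|_{j}$. Primes on
temperature profiles denote $x$-derivatives, and $c$ is a positive constant
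whose value may vary.

Let $E_{\alpha,b}(z)=\sum_{n\geq0}z^{n}/\Gamma(n\alpha+b)$,
$\gamma=\alpha/(1-\alpha)$, and let $B(\alpha)>0$ be a normalization constant.
Put
$$
k(t)=\frac{B(\alpha)}{1-\alpha}E_{\alpha,b}(-\gamma t^{\alpha}),\qquad
\kappa=k(0),\qquad h=-\frac{dk}{dt},
$$
where either $b=\alpha$, as in \cite{ST}, or $b=1$, as in \cite{AB}. All our
results hold for both kernels. We set $h(t)=0$ for $t<0$.

\begin{definition}
\label{def:sol}
For a bounded function $u$ on $(-\infty,T]$, let
$$
Du=\kappa u-h*u,\qquad (h*u)(t)=\int_{0}^{\infty}h(\tau)u(t-\tau)\,d\tau.
$$
A solution of \eqref{eq:sys} is a function $u\in C([0,T];C^{2}[0,1])$, extended
by $u(t)=u_{0}$ for $t<0$, that satisfies \eqref{eq:sys} on $[0,T]$ with
${}^{ab}_{0}D_{t}^{\alpha}u=Du$.
\end{definition}

\begin{remark}
If $u$ is absolutely continuous in time and $u(0)=u_{0}$, integration by parts
gives $Du(t)=\int_{0}^{t}k(t-\tau)u_{t}(\tau)\,d\tau$, the usual ABC
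derivative. This expression vanishes at $t=0$, which forces a compatibility
condition on the data \cite{DGGS}. Without that condition the state jumps at
$t=0$, as it does in the solution formula of \cite{ST}. Our result does not
depend on such a jump; see Remark~\ref{rem:jump}.
\end{remark}

\begin{lemma}
\label{lem:kernel}
On $(0,\infty)$ the function $h$ is positive and decreasing, with integral
$\kappa$. There are constants $c$ and $c_{0}\geq2\kappa$ such that
\begin{equation}
\label{eq:kernel}
h(t/2)\leq ch(t),\qquad th(t)\leq ck(t),\qquad h*h\leq c_{0}h.
\end{equation}
Moreover,
\begin{equation}
\label{eq:subexp}
\lim_{R\to\infty}\int_{0}^{R}h(\tau)\,\frac{k(R-\tau)-k(R)}{k(R)}\,d\tau=0.
\end{equation}
\end{lemma}

\begin{proof}
The function $E_{\alpha,b}(-z)$ is completely monotone for $z>0$. At infinity
it is asymptotic to a positive multiple of $z^{-1}$ if $b=1$, and of $z^{-2}$
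if $b=\alpha$ \cite{GKMR}. Hence $k$ is completely monotone and tends to zero.
By the monotone density theorem, $h$ is asymptotic at infinity to a multiple of
$t^{-1-\alpha}$ or $t^{-1-2\alpha}$. At zero it is asymptotic to a multiple of
$t^{\alpha-1}$. This gives the first inequality. The others follow from
$th(2t)\leq k(t)$ and $(h*h)(t)\leq2\kappa h(t/2)$.

For $\tau\leq R/2$ we have $k(R-\tau)-k(R)\leq\tau h(R/2)\leq c\tau k(R)/R$,
and for $\tau\geq R/2$ we have $h(\tau)\leq ck(R)/R$. So the integral in
\eqref{eq:subexp} is at most $cR^{-1}\int_{0}^{R}k$, which tends to zero.
\end{proof}

The data are subject to the following hypotheses:
\begin{itemize}
\item[(H1)] $f:\mathbb{R}\to\mathbb{R}$ is Lipschitz and
$0<c_{1}\leq f\leq c_{2}$;
\item[(H2)] for some $\theta>0$ and some integer $r\geq1$, the function $f$ is
$C^{\infty}$ on $(-\infty,\theta]$ and on $[\theta,\infty)$, belongs to
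$C^{r-1}(\mathbb{R})$, and $J:=f^{(r)}(\theta+)-f^{(r)}(\theta-)\neq0$;
\item[(H3)] $u_{0}\in X^{r+3}$ and $u_{0}\geq0$.
\end{itemize}
Write $\mu(v)=\lambda(\int_{\Omega}f(v)\,dx)^{-2}$ and $g(v)=\mu(v)f(v)$. Then
$g_{1}\leq g(v)\leq g_{2}$ and $\|g(v)-g(w)\|_{0}\leq L\|v-w\|_{0}$, where
$$
g_{1}=\frac{\lambda c_{1}}{c_{2}^{2}},\qquad
g_{2}=\frac{\lambda c_{2}}{c_{1}^{2}},\qquad
L=\lambda\operatorname{Lip}(f)
\left(\frac{1}{c_{1}^{2}}+\frac{2c_{2}}{c_{1}^{3}}\right).
$$
Let $\omega=\max\{3,\sqrt{8c_{0}}\}$, so that $\omega^{2}\geq16\kappa$. Our
last hypothesis holds for all small $\lambda$:
\begin{itemize}
\item[(H4)] $L<1$, $\ 12Le^{\omega}\leq\kappa$ and $g_{2}<\theta$.
\end{itemize}
Hypotheses (H1)--(H4) are in force in Sections~\ref{sec:3}--\ref{sec:5}.

\begin{definition}
An equilibrium is a positive function $U\in C^{2}[0,1]$ with $-U''=g(U)$ and
$U'(0)>0>U'(1)$. Its coefficients are $U'(0)/U(0)$ and $-U'(1)/U(1)$. It is
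cold if $\max U<\theta$, hot if $\min U>\theta$, and noncritical in either
case.
\end{definition}

The equilibria are exactly the steady states of \eqref{eq:sys} for constant
positive controls. Noncritical equilibria are $C^{\infty}$.

% ---------------------------------------------

\section{Existence, uniqueness and regularity for \eqref{eq:sys}}
\label{sec:3}

At each time, $v=u(t)$ and $p=(h*u)(t)$ satisfy
\begin{equation}
\label{eq:ell}
v''=\kappa v-p-g(v).
\end{equation}
An equilibrium satisfies \eqref{eq:ell} with $p=\kappa v$.

\begin{theorem}
\label{thm:wp}
For every admissible control, \eqref{eq:sys} has a unique solution, and it is
positive on $[0,T]$. Moreover, every solution of the differential equation in
\eqref{eq:sys}, whatever its boundary values, satisfies
\begin{equation}
\label{eq:bound}
\|u(t)\|_{r+2}+\|(h*u)(t)\|_{r+2}\leq c,
\end{equation}
where $c$ depends on the data and on a bound for $\sup_{t}\|u(t)\|_{0}$, but
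not on $T$.
\end{theorem}

\begin{proof}
For $b\in[m,M]^{2}$, let $G_{b}$ be the inverse of $\kappa-\partial_{x}^{2}$
with Robin coefficients $b$. By the maximum principle, $G_{b}$ is positive and
has norm at most $1/\kappa$ on $C[0,1]$. As $L\leq\kappa/2$, the equation
$v=G_{b}(p+g(v))$ has a unique solution $v=\mathcal{S}(p,b)$. It is continuous
in $b$, Lipschitz in $p$ with constant $2/\kappa$, and positive if $p\geq0$.
Problem \eqref{eq:sys} is the Volterra equation
$u(t)=\mathcal{S}((h*u)(t),\beta(t))$. Its right-hand side preserves positivity
and is a contraction for the norm $\sup_{t}e^{-nt}\|u(t)\|_{0}$ when $n$ is
large.

For $j\leq r$, the map $g$ is bounded on bounded subsets of $X^{j}$, and
$\|(h*u)(t)\|_{j}\leq\kappa\sup_{\tau\leq t}\|u(\tau)\|_{j}$. So \eqref{eq:ell}
turns a uniform bound in $X^{j}$ into one in $X^{j+2}$, and \eqref{eq:bound}
follows by induction.
\end{proof}

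The same bound holds for bounded families of equilibria. We shall often combine
it with interpolation: a function that is bounded in $X^{r+2}$ and small in
$X^{0}$ is small in $X^{r+1}$, and in particular in $X^{2}$.

Next we isolate the singular part of a solution. Write
$f^{(r)}=\tilde f+J\mathbf{1}_{(\theta,\infty)}$, with $\tilde f$ continuous.
Let $v,p\in X^{r+2}$ satisfy \eqref{eq:ell}. Differentiating $r$ times, and
using that $v'=0$ a.e.\ on $\{v=\theta\}$, we get
\begin{equation}
\label{eq:structure}
v^{(r+2)}=\Phi+\varphi\,\mathbf{1}_{\{v>\theta\}}\quad\text{a.e.},\qquad
\varphi=-J\mu(v)(v')^{r}.
\end{equation}
Here $\Phi$ is a polynomial in $\mu(v)$, $v',\dots,v^{(r)}$, $p^{(r)}$,
$f'(v),\dots,f^{(r-1)}(v)$ and $\tilde f(v)$. Hence $\Phi$ is Lipschitz. On
each of the sets $\{v>\theta\}$ and $\{v\leq\theta\}$, its derivative is a.e.\
a fixed smooth function of $\mu(v)$, $v,\dots,v^{(r+1)}$ and $p^{(r+1)}$.

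Call a family $(v_{s})_{s\in I}$ \emph{transversal} if the sets
$\mathcal{T}_{x}=\{s\in I:v_{s}(x)>\theta\}$ satisfy
$|\mathcal{T}_{x}\triangle\mathcal{T}_{y}|\leq c|x-y|$. Averages of such a
family gain one derivative.

\begin{lemma}
\label{lem:average}
Let $I$ be a compact interval and let $(v_{s},p_{s})$, $s\in I$, be solutions
of \eqref{eq:ell} that are continuous in $(x,s)$ and bounded in $X^{r+2}$. If
$(v_{s})$ is transversal, then for $\rho\in L^{\infty}(I)$
$$
\Big\|\int_{I}\rho(s)v_{s}\,ds\Big\|_{r+3}\leq c\|\rho\|_{\infty}.
$$
If $(\tilde v_{s},\tilde p_{s})$ is another such family with the same sets
$\mathcal{T}_{x}$, then
$$
\Big\|\int_{I}\rho(s)(v_{s}-\tilde v_{s})\,ds\Big\|_{r+3}
\leq c\|\rho\|_{\infty}\sup_{s}
\big(\|v_{s}-\tilde v_{s}\|_{r+1}+\|p_{s}-\tilde p_{s}\|_{r+1}\big).
$$
The constants depend on the families only through $|I|$, the $X^{r+2}$ bounds
and the transversality constant.
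\end{lemma}

\begin{proof}
By \eqref{eq:structure}, the derivative of order $r+2$ of the first integral is
$$
\int_{I}\rho(s)\Phi_{s}(x)\,ds+\int_{\mathcal{T}_{x}}\rho(s)\varphi_{s}(x)\,ds.
$$
By transversality, its $X^{1}$ norm is at most
$c\|\rho\|_{\infty}\sup_{s}(\|\Phi_{s}\|_{1}+\|\varphi_{s}\|_{1})$. The same
holds for the second integral, with $\Phi_{s}-\tilde\Phi_{s}$ and
$\varphi_{s}-\tilde\varphi_{s}$. Since
$\{v_{s}>\theta\}=\{\tilde v_{s}>\theta\}$, the derivatives $\Phi_{s}'$ and
$\tilde\Phi_{s}'$ are given at each point by the same smooth function. So both
differences are bounded in $X^{1}$ by
$c(\|v_{s}-\tilde v_{s}\|_{r+1}+\|p_{s}-\tilde p_{s}\|_{r+1})$.
\end{proof}

% ---------------------------------------------

\section{Steering the isotherm}
\label{sec:4}

The second estimate of Lemma~\ref{lem:average} requires two isotherms to
coincide exactly. We therefore replace the boundary conditions by two
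interpolation conditions, and afterwards read off the control from
\begin{equation}
\label{eq:read}
\beta_{0}(t)=\frac{u_{x}(0,t)}{u(0,t)},\qquad
\beta_{1}(t)=-\frac{u_{x}(1,t)}{u(1,t)}.
\end{equation}

\subsection{Tracking with moving nodes}

A \emph{pair of nodes} is a point $\xi=(\xi_{1},\xi_{2})\in[0,1]^{2}$ with
$0\leq\xi_{2}-\xi_{1}\leq1/\omega$. We say that $z\in C^{2}[0,1]$
\emph{vanishes at} $\xi$ if
$$
z(\xi_{1})=0,\qquad
\int_{0}^{1}z'\big(\xi_{1}+\tau(\xi_{2}-\xi_{1})\big)\,d\tau=0.
$$
This means $z(\xi_{1})=z(\xi_{2})=0$ for distinct nodes, and
$z(\xi_{1})=z'(\xi_{1})=0$ for equal ones. The remainder formula for linear
interpolation then gives
\begin{equation}
\label{eq:interp}
|z(x)|\leq\tfrac12\|z''\|_{0}\,|x-\xi_{1}|\,|x-\xi_{2}|,\qquad x\in[0,1].
\end{equation}

Put $|z|_{\xi}=\max_{x}e^{-\omega|x-\xi_{1}|}|z(x)|$. The solution of $z''=F$
that vanishes at $\xi$ is
$$
z(x)=\int_{\xi_{1}}^{x}(x-y)F(y)\,dy
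-(x-\xi_{1})\int_{0}^{1}\int_{\xi_{1}}^{\xi_{1}+\tau(\xi_{2}-\xi_{1})}
F(y)\,dy\,d\tau.
$$
The double integral is at most $e|F|_{\xi}/(2\omega)$ in modulus, and
$|x-\xi_{1}|\leq e^{\omega|x-\xi_{1}|}/(e\omega)$. Hence
$|z|_{\xi}\leq2\omega^{-2}|F|_{\xi}$. By (H4), the map $g$ is Lipschitz for
$|\cdot|_{\xi}$ with constant $Le^{\omega}\leq\kappa$. As
$\omega^{2}\geq16\kappa$, every $z$ that vanishes at $\xi$ satisfies
\begin{equation}
\label{eq:weighted}
z''=\kappa z-\big(g(V+z)-g(V)\big)+F
\quad\Longrightarrow\quad|z|_{\xi}\leq4\omega^{-2}|F|_{\xi}.
\end{equation}

\begin{lemma}
\label{lem:track}
Let $u$ solve the differential equation in \eqref{eq:sys} up to time
$t_{0}\geq0$. Let $V(t)\in C^{2}[0,1]$ and the nodes $\xi(t)$ be continuous on
$I=[t_{0},T]$ or $I=[t_{0},\infty)$. Then $u|_{t<t_{0}}$ has a unique extension
in $C(I;C^{2}[0,1])$ that solves the equation and for which $u(t)-V(t)$
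vanishes at $\xi(t)$. On compact intervals it depends continuously on
$(V,\xi)$.

Set $V=u$ for $t<t_{0}$ and $\mathcal{R}=DV-V''-g(V)$. There are
$\eta_{0},c>0$, depending only on $k$, such that if $\xi_{1}$ has Lipschitz
constant at most $\eta_{0}$, then
$$
\sup_{I}\|u-V\|_{0}\leq c\sup_{I}\|\mathcal{R}\|_{0}.
$$
If in addition $\|\mathcal{R}(t)\|_{0}\to0$ as $t\to\infty$, then
$\|u(t)-V(t)\|_{0}\to0$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:ell} for a given $p$, with the condition that $v-V$ vanish
at $\xi$. By the estimates above, this is a fixed point problem with
contraction constant $4\kappa\omega^{-2}\leq1/4$. Its solution is continuous in
$(V,\xi)$ and uniformly Lipschitz in $p$. The first assertion follows as in
Theorem~\ref{thm:wp}.

Choose $\eta_{0}$ so that
$\tilde h(\tau)=h(\tau)e^{\omega\min\{1,\eta_{0}\tau\}}$ has integral at most
$2\kappa$. Apply \eqref{eq:weighted} to $z=u-V$, with $F=\mathcal{R}-h*z$. The
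function $y(t)=|z(t)|_{\xi(t)}$, extended by zero for $t<t_{0}$, satisfies
$y\leq4\omega^{-2}(\tilde h*y+\|\mathcal{R}\|_{0})$. Since
$8\kappa\omega^{-2}\leq1/2$, we conclude by taking suprema over compact
intervals, and then upper limits.
\end{proof}

\subsection{Paths of equilibria}

For $x_{*}\in(0,1)$, $y\in[0,1]$ and $H\in\mathbb{R}$, let $U[x_{*},y,H]$ be
the solution of
$$
U(x)=H-\int_{y}^{x}\int_{x_{*}}^{z}g(U)(\tau)\,d\tau\,dz.
$$
Thus $-U''=g(U)$, $U'(x_{*})=0$ and $U(y)=H$. The integral term has Lipschitz
constant at most $L/2<1/2$ on $C[0,1]$. So $U$ is unique, continuous in the
parameters, and strictly increasing in $H$ at every point. It solves an
autonomous equation $-U''=\mu f(U)$, and is therefore symmetric about $x_{*}$.

Let $H_{0}(x_{*})$ and $H_{1}(x_{*})$ be the values of $H$ for which
$\min U[x_{*},x_{*},H]$ equals $0$ and $\theta$. They are continuous in
$x_{*}$, and $H_{0}\leq g_{2}/2<\theta<H_{1}$. The cold equilibria correspond
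to $H_{0}(x_{*})<H<\theta$ and the hot ones to $H>H_{1}(x_{*})$. Each of these
two classes is therefore path connected.

Fix $a=1/(2\omega)<1/4$. The \emph{heating arc} is the family of equilibria and
nodes
$$
U_{s}=U[a,a+s,\theta],\qquad\xi(s)=(|a-s|,a+s),\qquad0\leq s\leq1-a.
$$
Here $U_{s}(x)-\theta$ has the sign of $s-|x-a|$. The \emph{cooling arc} is its
image under $x\mapsto1-x$, traversed backwards.

\begin{definition}
An itinerary is a continuous path of equilibria $U_{s}$, $0\leq s\leq\ell$,
with a Lipschitz path of nodes $\xi(s)$, such that $\xi(0)=\xi(\ell)=(0,0)$,
every $U_{s}$ outside the two arcs is noncritical, and
\begin{equation}
\label{eq:itin}
|U_{s}(x)-\theta|\geq c\,|x-\xi_{1}(s)|\,|x-\xi_{2}(s)|
\quad\text{for all }x,s.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:itin}
Any two noncritical equilibria are joined by an itinerary that contains at most
one arc. Each noncritical equilibrium is the base point of a closed itinerary
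that contains each arc exactly once. Along any itinerary, if $z$ vanishes at
$\xi(s)$ and $\|z\|_{2}$ is small enough, uniformly in $s$, then
$U_{s}+z-\theta$ and $U_{s}-\theta$ have the same sign everywhere.
\end{lemma}

\begin{proof}
On the heating arc, symmetry and $|U_{s}'(y)|\geq g_{1}|y-a|$ give
$$
|U_{s}(x)-\theta|\geq\tfrac{g_{1}}{2}\big|(x-a)^{2}-s^{2}\big|
\geq\tfrac{g_{1}}{2}\big|x-|a-s|\big|\,|x-(a+s)|.
$$
So \eqref{eq:itin} holds on both arcs. Leave an arc at the end where
$\max U=\theta$ by lowering $H$ slightly, and at the end where $\min U=\theta$
by raising $H$, keeping the nodes fixed. This increases $|U-\theta|$ and so
preserves \eqref{eq:itin}. Complete the path inside the cold and the hot
equilibria. On these remaining parts $|U-\theta|$ is bounded below, and the
nodes may be moved linearly. The last assertion follows from \eqref{eq:interp}
and \eqref{eq:itin}.
\end{proof}

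\subsection{Approach to an equilibrium}

A general initial state may cross $\theta$ in a degenerate way, and the memory
would keep the resulting singularities forever. A rapidly oscillating control
prevents this.

\begin{lemma}
\label{lem:zigzag}
There is a cold equilibrium $U^{0}$ with coefficients $(1,1)$. There is also a
continuous control $\beta_{0}=\beta_{1}=b:[0,\infty)\to[1,2]$ whose state is
transversal on $[0,\infty)$ and tends uniformly to $U^{0}$.
\end{lemma}

\begin{proof}
\emph{Step 1: large times.} Let $\psi=(1+x-x^{2})/2$. Then
$1/2\leq\psi\leq5/8$, $-\psi''=1$, and $\psi$ satisfies the Robin conditions
with coefficients $(1,1)$. So $U^{0}$ is the fixed point of a contraction with
constant $5L/8$, and $U^{0}\leq g_{2}\psi<\theta$. For any control $b\geq1$,
the maximum principle shows that $y=\|u/\psi\|_{0}$ satisfies
$$
(\kappa+\tfrac85)y\leq h*y+2g_{2},\qquad t\geq0.
$$
Compare $y$ with the solution of the corresponding equation, which is bounded
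and has upper limit at most $5g_{2}/4$. We find that $u$ is bounded and that
$u(t)\leq g_{2}<\theta$ for $t\geq t_{1}$, where the bound and $t_{1}$ do not
depend on $b$. If $b=1$ for large $t$, then $y=\|(u-U^{0})/\psi\|_{0}$
eventually satisfies $(\kappa+\frac85)y\leq h*y+\frac54Ly$, and so tends to
zero. It remains to choose $b$ on $[0,t_{1}]$ so that $u$ is transversal there.

\emph{Step 2: the instantaneous response.} We claim that, for $p\geq0$ in a
bounded set and $1\leq b<\hat b\leq2$,
\begin{equation}
\label{eq:mono}
c^{-1}(\hat b-b)\leq z:=\mathcal{S}(p,b)-\mathcal{S}(p,\hat b)
\leq c(\hat b-b)\quad\text{on }[0,1].
\end{equation}
Let $z_{0}''=\kappa z_{0}$, with
$\partial_{\nu}z_{0}+bz_{0}=(\hat b-b)\mathcal{S}(p,\hat b)$ at both ends,
where $\nu$ is the outer normal. Since
$\mathcal{S}(p,\hat b)\geq G_{(2,2)}g_{1}>0$, the function $z_{0}$ is a
combination of $\chi(x)$ and $\chi(1-x)$ with positive coefficients comparable
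to $\hat b-b$, where
$$
\chi(x)=\cosh(\sqrt{\kappa}x)+b\kappa^{-1/2}\sinh(\sqrt{\kappa}x)
\in[1,3e^{\omega}].
$$
Thus $\|z_{0}\|_{0}\leq3e^{\omega}\min z_{0}$. Also
$\|z-z_{0}\|_{0}\leq(L/\kappa)\|z\|_{0}$. By (H4), it follows that
$\|z-z_{0}\|_{0}\leq(2L/\kappa)\|z_{0}\|_{0}\leq\frac12\min z_{0}$, which
proves \eqref{eq:mono}.

\emph{Step 3: the control.} Put $\sigma(t)=\int_{0}^{t}(1+h)$ for $t\geq0$ and
$\sigma(t)=0$ for $t<0$. On $[0,t_{1}]$ take
$b(t)=1+\operatorname{dist}(n\sigma(t),2\mathbb{Z})$, with $n$ large. Fix
$\tau\in(0,t_{1}]$, write $\Delta v(t)=v(t)-v(t-\tau)$ and $p=h*u$, and let
$$
K=\sup_{\tau\leq t\leq t_{1}}\|\Delta p(t)\|_{0}/\Delta\sigma(t)<\infty.
$$
By \eqref{eq:mono},
$\|\Delta u\|_{0}\leq c(n+K)\Delta\sigma+c\mathbf{1}_{[0,\tau)}$ for
$t\leq t_{1}$.

For $\eta>0$ split $h=h_{1}+h_{2}$, with $h_{2}=\min\{h,h(\eta)\}$. The total
variation of $h_{2}$ is $2h(\eta)$, so
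$\|h_{2}*\Delta u\|_{0}\leq ch(\eta)\tau\leq ch(\eta)\Delta\sigma$ for
$t\geq\tau$. Clearly $h_{1}*\mathbf{1}_{[0,\tau)}\leq\Delta\sigma$. Finally,
$h_{1}$ is supported in $[0,\eta]$, and splitting the convolution at $t/2$
gives
$$
(h_{1}*\dot\sigma)(t)\leq2\sigma(\eta)\dot\sigma(t/2)
\leq c\sigma(\eta)\dot\sigma(t).
$$
Hence $h_{1}*\Delta\sigma\leq c\sigma(\eta)\Delta\sigma$. Altogether,
$$
K\leq c\sigma(\eta)(n+K)+c(1+h(\eta)),
$$
with $c$ independent of $\tau$, $\eta$ and $n$. As $\eta$ is arbitrary,
$K/n\to0$ when $n\to\infty$, uniformly in $\tau$.

Fix $n$ large. On each of the finitely many intervals where $b$ is monotone,
\eqref{eq:mono} now gives $|u(x,t)-u(x,t')|\geq|t-t'|$ for all $x$. By
\eqref{eq:bound}, the set $\mathcal{T}_{x}\triangle\mathcal{T}_{y}$ lies in
$\{t\in[0,t_{1}]:|u(x,t)-\theta|\leq c|x-y|\}$. Its measure is therefore at
most $c|x-y|$.
\end{proof}

From now on, fix a noncritical equilibrium $\bar u$. Using
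Lemma~\ref{lem:itin}, fix an itinerary from $U^{0}$ to $\bar u$ and a closed
itinerary based at $\bar u$. Choose $0<m<1$ and $M>2$ so that $(m,M)$ contains
the coefficients of all equilibria on both itineraries. These choices do not
involve $u_{0}$.

\begin{proposition}
\label{prop:approach}
There is an admissible control on $[0,\infty)$ whose state $u^{\flat}$ is
transversal, satisfies $\|u^{\flat}(t)-\bar u\|_{r+3}\to0$, and is such that
$u^{\flat}(t)-\bar u$ vanishes at $(0,0)$ for all large $t$.
\end{proposition}

\begin{proof}
Follow the state $u$ of Lemma~\ref{lem:zigzag} up to a large time $t_{2}$. Then
apply Lemma~\ref{lem:track} with the nodes $\xi(s(t))$ of the first itinerary
and
$$
V(t)=U_{s(t)}+(t_{2}+1-t)_{+}\big(u(t_{2})-U^{0}\big),\qquad
s(t)=\min\{\ell,\eta(t-t_{2}-1)_{+}\}.
$$
The resulting state $u^{\flat}$ is continuous at $t_{2}$, because
$V(t_{2})=u(t_{2})$. We have
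\begin{equation}
\label{eq:slow}
\|DV(t)\|_{0}\leq\int_{0}^{\infty}h(\tau)\|V(t)-V(t-\tau)\|_{0}\,d\tau.
\end{equation}
By dominated convergence, $\sup_{t\geq t_{2}}\|\mathcal{R}\|_{0}\to0$ as
$t_{2}\to\infty$ and $\eta\to0$. For suitable $t_{2}$ and $\eta$, the
difference $u^{\flat}-U_{s(t)}$ is thus uniformly small in $X^{0}$, hence in
$X^{2}$. So \eqref{eq:read} defines an admissible control, and
$u^{\flat}<\theta$ on $[t_{2},t_{2}+1]$. At later times $u^{\flat}-\theta$ has
the sign of $U_{s(t)}-\theta$, by Lemma~\ref{lem:itin}. This gives
transversality.

Finally, $\mathcal{R}(t)\to0$, so $u^{\flat}\to\bar u$ and
$h*u^{\flat}\to\kappa\bar u$ in $X^{0}$, hence in $X^{r+1}$. Since $f$ is
smooth near the range of $\bar u$, equation \eqref{eq:ell} gives convergence in
$X^{r+3}$.
\end{proof}

% ---------------------------------------------

\section{Exact controllability}
\label{sec:5}

We can now state the main result.

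\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,1)$, assume (H1)--(H4), and let $\bar u$ be a noncritical
equilibrium. There are bounds $0<m<M$, independent of $u_{0}$, and constants
$T_{0},\delta>0$ such that
$$
\{u_{1}\in X^{r+5}:\|u_{1}-\bar u\|_{r+5}\leq\delta\}
\subset\mathcal{A}_{T}(u_{0})\qquad\text{for every }T\geq T_{0}.
$$
\end{theorem}

After approaching $\bar u$, the state will run once around the closed
itinerary. Varying its speed controls all but finitely many directions. A final
small excitation of the linearized system supplies the remaining directions and
cancels the mean effect of the loop.

\subsection{The linearized system}

The map $g$ is smooth near $\bar u$ in every space $X^{j}$. Let
$A=\partial_{x}^{2}+g'(\bar u)$, with no boundary conditions, where, as in
\cite{ST},
$$
g'(\bar u)\phi=\frac{\lambda f'(\bar u)\phi}{(\int_{\Omega}f(\bar u)\,dx)^{2}}
-\frac{2\lambda f(\bar u)}{(\int_{\Omega}f(\bar u)\,dx)^{3}}
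\int_{\Omega}f'(\bar u)\phi\,dx.
$$
This operator has smooth coefficients, and norm at most $L$ on both $L^{2}$ and
$X^{0}$. For an open interval $I\subset\mathbb{R}$, let $\mathcal{N}_{I}$ be
the algebraic direct sum of the spaces $\ker(A-\zeta)$, $\zeta\in I$. Its
elements are smooth.

\begin{lemma}
\label{lem:dense}
For every nonempty $I$ and every $n$, the space $\mathcal{N}_{I}$ is dense in
$C^{n}[0,1]$.
\end{lemma}

\begin{proof}
For $v\in H_{0}^{1}$ and $z\in\mathbb{C}$ we have
$\|v'-zv\|_{L^{2}}\geq\pi\|v\|_{L^{2}}$. Indeed, multiplication by
$e^{-ix\operatorname{Im}z}$ reduces this to real $z$, for which the cross term
vanishes. Apply this twice, with $z=\pm\sqrt{\zeta}$, and use $L<1$. The formal
adjoint $A^{*}$ then satisfies
\begin{equation}
\label{eq:lower}
\|(A^{*}-\zeta)v\|_{L^{2}}\geq\|v\|_{L^{2}},\qquad
v\in H_{0}^{2},\quad\zeta\in\mathbb{C}.
\end{equation}
So $A^{*}-\zeta:H_{0}^{2}\to L^{2}$ is injective with closed range. For real
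$\zeta$, this range is $\ker(A-\zeta)^{\perp}$.

Let $F\in L^{2}$ be orthogonal to $\mathcal{N}_{I}$. Then $(A^{*}-\zeta)v=F$ is
solvable in $H_{0}^{2}$ for $\zeta\in I$. Given $\zeta_{0}\in\mathbb{C}$, let
$\Pi$ be the left inverse of $A^{*}-\zeta_{0}$ that vanishes on the orthogonal
complement of the range. Its norm on $L^{2}$ is at most one. For
$|\zeta-\zeta_{0}|<1$, the only possible solution is
$$
v(\zeta)=\Pi\big(1-(\zeta-\zeta_{0})\Pi\big)^{-1}F,
$$
which is holomorphic with values in $H_{0}^{2}$. By the identity theorem,
solvability spreads from $I$ to all of $\mathbb{C}$, one disc at a time. The
solution $v(\zeta)$ is entire, and it is bounded in $L^{2}$ by
\eqref{eq:lower}. It is therefore constant, which forces $v=0$ and $F=0$. Thus
every $\mathcal{N}_{I}$ is dense in $L^{2}$.

Suppose that every $\mathcal{N}_{I}$ is dense in $H^{n}$. Take $\zeta\in I$ and
an open interval $I'\subset I\setminus\{\zeta\}$. By \eqref{eq:lower} and
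duality, $A-\zeta:H^{n+2}\to H^{n}$ is onto. It maps $\mathcal{N}_{I'}$ onto
itself, and its kernel lies in $\mathcal{N}_{I}$. By the open mapping theorem,
$\mathcal{N}_{I}$ is dense in $H^{n+2}$. Induction completes the proof.
\end{proof}

Put $\mathcal{N}=\mathcal{N}_{(0,\kappa)}$. Each $\zeta\in(0,\kappa)$ equals
$\kappa-\int_{0}^{\infty}h(\tau)e^{-\sigma\tau}\,d\tau$ for a unique
$\sigma=\sigma_{\zeta}>0$. To a finite sum
$\phi=\sum\phi_{\zeta}\in\mathcal{N}$, with $A\phi_{\zeta}=\zeta\phi_{\zeta}$,
we associate
\begin{equation}
\label{eq:W}
W(t)=\sum e^{\sigma_{\zeta}t}\phi_{\zeta},\qquad t\leq0.
\end{equation}
Then $DW=AW$, $W(0)=\phi$, and $W(t)\to0$ in every $X^{j}$ as $t\to-\infty$.

\subsection{The effect of one loop}

Let $(U_{s},\xi(s))$, $0\leq s\leq\ell$, now denote the closed itinerary. For
$\rho\in L^{\infty}(0,\ell)$ define $Q\rho$ and $Y\rho$ by
$$
Q\rho=\int_{0}^{\ell}\rho(s)(U_{s}-\bar u)\,ds,\qquad
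-A(Y\rho)=Q\rho,\qquad(Y\rho)(0)=(Y\rho)'(0)=0.
$$
The last problem is uniquely solvable by contraction for $|\cdot|_{(0,0)}$. The
family $(U_{s})$ is transversal, so $Q$ is bounded into $X^{r+3}$ by
Lemma~\ref{lem:average}, and $Y$ is bounded into $X^{r+5}$.

\begin{lemma}
\label{lem:onto}
There are $d>0$ and a finite-dimensional compact convex set
$\mathcal{B}_{0}\subset\mathcal{N}$ with the following property. The image of
$$
\mathcal{B}=\{\rho:\|\rho-1\|_{\infty}\leq\tfrac12\}\times\mathcal{B}_{0}
$$
under $\Lambda(\rho,\phi)=Y\rho+\phi$ contains every $y\in X^{r+5}$ with
$\|y\|_{r+5}\leq2d$.
\end{lemma}

\begin{proof}
The equality $U_{s}(x)=\theta$ holds for exactly two values of $s$. They are
$s_{1}(x)=\mathrm{const}+|x-a|$ on the heating arc and
$s_{2}(x)=\mathrm{const}-|x-(1-a)|$ on the cooling arc. Integrating
\eqref{eq:structure} against $\rho$ and differentiating once more, we find
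$$
(Y\rho)^{(r+5)}=q_{1}\,(\rho\circ s_{1})+q_{2}\,(\rho\circ s_{2})
+\mathcal{K}\rho,
$$
where $q_{1}=s_{1}'(x)\varphi_{s_{1}(x)}(x)$,
$q_{2}=-s_{2}'(x)\varphi_{s_{2}(x)}(x)$ and
$$
\mathcal{K}\rho=-\int_{0}^{\ell}\rho(s)
\big(\Phi_{s}'+\varphi_{s}'\mathbf{1}_{\{U_{s}>\theta\}}-\bar u^{(r+3)}\big)ds
-\big(g'(\bar u)Y\rho\big)^{(r+3)}.
$$
The factor $\varphi_{s_{1}(x)}(x)$ vanishes exactly at $x=a$, where $s_{1}'$
jumps. So $q_{1}$ is continuous and vanishes only at $a$. Likewise, $q_{2}$ is
continuous and vanishes only at $1-a$.

The kernel of the integral is bounded, and it is continuous in $x$ unless
$s\in\{s_{1}(x),s_{2}(x)\}$. It is therefore a continuous function of $x$ with
values in $L^{1}(0,\ell)$. The last term of $\mathcal{K}$ is bounded into
$X^{2}$. By the Arzel\`a--Ascoli theorem, $\mathcal{K}$ is compact from
$L^{\infty}$ to $C[0,1]$. In particular, $Y1\in C^{r+5}$.

Given $F\in L^{\infty}(\Omega)$, define $\rho=\Pi F$ by
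$$
\rho(s_{1}(x))=\frac{F(x)}{q_{1}(x)}\ \text{ for }x>\tfrac12,\qquad
\rho(s_{2}(x))=\frac{F(x)}{q_{2}(x)}\ \text{ for }x<\tfrac12,
$$
and $\rho=0$ elsewhere. Since $a<1/4$, the operator $\Pi$ is bounded,
$\rho\circ s_{1}=0$ on $(0,1/2)$, and $\rho\circ s_{2}=0$ on $(1/2,1)$. Hence
$$
(Y\Pi F)^{(r+5)}=F+\mathcal{K}\Pi F.
$$
By the Fredholm alternative, the range of $Y$ has finite codimension in
$X^{r+5}$, and so it is closed. The same identity shows that
$\operatorname{ran}Y+C^{r+5}=X^{r+5}$. By Lemma~\ref{lem:dense}, there is a
finite-dimensional subspace $\mathcal{N}_{0}\subset\mathcal{N}$ with
$\operatorname{ran}Y+\mathcal{N}_{0}=X^{r+5}$.

Let $\mathcal{B}_{1}$ be the closed unit ball of $\mathcal{N}_{0}$. By the open
mapping theorem, the image of $\{\|\rho\|_{\infty}\leq1/2\}\times\mathcal{B}_{1}$
under $\Lambda$ contains a closed ball of some radius $3d$ about zero. Choose
$\phi_{*}\in\mathcal{N}$ with $\|Y1+\phi_{*}\|_{r+5}\leq d$, and set
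$\mathcal{B}_{0}=\phi_{*}+\mathcal{B}_{1}$.
\end{proof}

\subsection{Construction of the exact control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a family of trajectories.} For large $R$, put
$\varepsilon=k(R)/(4\ell)$ and define $R_{1}>R$ by $k(R_{1})=k(R)/2$. Let $T$
be much larger than $R_{1}$. Given $(\rho,\phi)\in\mathcal{B}$, define
$t_{\rho}:[0,\ell]\to[T-R_{1},T-R]$ by
$$
k(T-t_{\rho}(s))=k(R)-\varepsilon\int_{s}^{\ell}\rho.
$$
Then $t_{\rho}(\ell)=T-R$, and the substitution $t=t_{\rho}(s)$ gives
\begin{equation}
\label{eq:clock}
h(T-t)\,dt=\varepsilon\rho(s)\,ds.
\end{equation}
Let $s(t)$ be the inverse function, extended by $0$ to the left and by $\ell$
to the right. Its Lipschitz constant is at most $2h(R)/\varepsilon\leq c/R$.

Follow $u^{\flat}$ up to time $T-R_{1}$. Then apply Lemma~\ref{lem:track} with
nodes $\xi(s(t))$ and
$$
V(t)=\begin{cases}
U_{s(t)},&T-R_{1}\leq t\leq T-R,\\
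\bar u+\varepsilon\big(W(t-T)-W(-R)\big),&T-R\leq t\leq T,
\end{cases}
$$
where $W$ is given by \eqref{eq:W}. Call the solution $u$. By uniqueness,
$u=u^{\flat}$ up to time $t_{\rho}(0)$.

Below, $o(1)$ denotes a quantity that tends to zero, uniformly on
$\mathcal{B}$, when we take the upper limit as $T\to\infty$ and then let
$R\to\infty$. The constants $c$ do not depend on $R$, $T$ or $(\rho,\phi)$.
By \eqref{eq:slow}, $DV$ and $\mathcal{R}$ are uniformly $o(1)$.
Lemma~\ref{lem:track} and interpolation give
\begin{equation}
\label{eq:close}
\sup_{T-R_{1}\leq t\leq T}
\big(\|u-V\|_{r+1}+\|h*u-\kappa V\|_{r+1}\big)=o(1).
\end{equation}
So $u$ is the state of the admissible control \eqref{eq:read}. By
Lemma~\ref{lem:itin}, $u(t_{\rho}(s))-\theta$ has the sign of $U_{s}-\theta$.
We shall prove that
\begin{equation}
\label{eq:limit}
\Psi(\rho,\phi):=\varepsilon^{-1}(u(T)-\bar u)=\Lambda(\rho,\phi)+o(1)
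\quad\text{in }X^{r+5}.
\end{equation}

\emph{Step 2: the memory of the loop.} For $T-R\leq t\leq T$, let
$$
P(t)=\int_{-\infty}^{T-R}h(t-\tau)(u(\tau)-\bar u)\,d\tau.
$$
Consider the part of $P(T)$ that comes from $\tau<t_{\rho}(0)$. Fix $t_{3}$
such that $u^{\flat}$ is bounded in $X^{r+3}$ after time $t_{3}$. Negative
times contribute $k(T)(u_{0}-\bar u)$. The interval $[0,t_{3}]$ contributes
$O(h(T-t_{3}))$ in $X^{r+3}$, by Lemma~\ref{lem:average}. The contribution of
$[t_{3},t_{\rho}(0)]$ tends to zero in $X^{r+3}$ as $T\to\infty$, by
Proposition~\ref{prop:approach} and dominated convergence. Since $\varepsilon$
does not depend on $T$, all three terms are $\varepsilon\,o(1)$.

By \eqref{eq:clock}, the rest of $P(T)$ is
$\varepsilon\int_{0}^{\ell}\rho(s)(u(t_{\rho}(s))-\bar u)\,ds$. The second
estimate of Lemma~\ref{lem:average} and \eqref{eq:close} now give
\begin{equation}
\label{eq:PT}
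\|\varepsilon^{-1}P(T)-Q\rho\|_{r+3}=o(1).
\end{equation}
Also, by \eqref{eq:bound} and the monotonicity of $h$,
\begin{equation}
\label{eq:Pt}
\|P(T-\tau)-P(T)\|_{r+1}\leq c\big(k(R-\tau)-k(R)\big),\qquad0\leq\tau\leq R.
\end{equation}

\emph{Step 3: the final interval.} Put $w(t)=W(t-T)-W(-R)+Y\rho$ for $t\leq T$.
This function is bounded in $X^{r+5}$, and $Dw-Aw=Q\rho+AW(-R)$. On $[T-R,T]$
let $z=\varepsilon^{-1}(u-\bar u)-w$, and set $z=0$ at earlier times. Then
$z(t)$ vanishes at $(0,0)$, and on $[T-R,T]$
\begin{equation}
\label{eq:error}
z''=\kappa z-h*z-\varepsilon^{-1}\big(g(u)-g(\bar u+\varepsilon w)\big)+F,
\end{equation}
where
\begin{multline*}
F(t)=Q\rho-\varepsilon^{-1}P(t)+AW(-R)
+\int_{-\infty}^{T-R}h(t-\tau)w(\tau)\,d\tau\\
-\varepsilon^{-1}\big(g(\bar u+\varepsilon w)-g(\bar u)
-\varepsilon g'(\bar u)w\big).
\end{multline*}
In $X^{r+3}$, the integral is $O(k(t-T+R))$ and the last term is
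$O(\varepsilon)$. With \eqref{eq:PT} and \eqref{eq:Pt}, this yields
$$
\|F(T)\|_{r+3}=o(1),\qquad
\|F(T-\tau)\|_{r+1}\leq o(1)+c\,\frac{k(R-\tau)-k(R)}{k(R)}.
$$
Extend $F$ by zero to $t<T-R$, and write
$[F]_{j}=\|F(T)\|_{j}+(h*\|F\|_{j})(T)$. By \eqref{eq:subexp}, we have
$[F]_{r+1}=o(1)$.

Apply \eqref{eq:weighted} to $\varepsilon z$. The function $y=|z|_{(0,0)}$
satisfies $y\leq4\omega^{-2}(h*y+\|F\|_{0})$. Convolve this inequality with
$h$, and use $h*h\leq c_{0}h$ and $4c_{0}\omega^{-2}\leq1/2$. We obtain
$(h*y)(T)\leq c[F]_{0}$, and hence $[z]_{0}=o(1)$.

On $[T-R,T]$, both $u$ and $\bar u+\varepsilon w$ are close to $\bar u$ in
$X^{r+1}$. So for $j\leq r+1$, equation \eqref{eq:error} gives
\begin{equation}
\label{eq:boot}
\|z\|_{j+2}\leq c\big(\|z\|_{j}+h*\|z\|_{j}+\|F\|_{j}\big).
\end{equation}
Using $h*h\leq c_{0}h$ again, we get $[z]_{j+2}\leq c([z]_{j}+[F]_{j})$. By
induction, $[z]_{r+3}=o(1)$. In particular, $u(T)$ is close to $\bar u$ in
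$X^{r+3}$. Thus \eqref{eq:boot} also holds at $t=T$ with $j=r+3$, and
$\|z(T)\|_{r+5}=o(1)$. As $w(T)=\Lambda(\rho,\phi)-W(-R)$, this proves
\eqref{eq:limit}.

\emph{Step 4: a fixed point.} Fix $R$, and then $T_{0}$, so that for
$T\geq T_{0}$ all the controls above are admissible and
$\|\Psi-\Lambda\|_{r+5}\leq d$ on $\mathcal{B}$. Give $L^{\infty}(0,\ell)$ the
weak-$*$ topology. Then $\mathcal{B}$ is convex, compact and metrizable, and
$\Lambda$ is continuous from $\mathcal{B}$ to $C[0,1]$. So is $\Psi$: weak-$*$
convergence of $\rho$ implies uniform convergence of $s(t)$, hence of $V$ and
of the nodes, and Lemma~\ref{lem:track} applies.

Let $\|y\|_{r+5}\leq d$, and consider on $\mathcal{B}$ the set-valued map
$$
\zeta\mapsto\{\zeta'\in\mathcal{B}:\Lambda\zeta'=y+\Lambda\zeta-\Psi(\zeta)\}.
$$
Its values are convex, and nonempty by Lemma~\ref{lem:onto}. Its graph is
closed. By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, such a map
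on a compact convex subset of a Hausdorff locally convex space has a fixed
point. At this point $\Psi(\zeta)=y$, that is, $u(T)=\bar u+\varepsilon y$. The
theorem follows with $\delta=\varepsilon d$.
\end{proof}

\begin{remark}
\label{rem:jump}
If $u_{0}$ is itself a noncritical equilibrium, we may skip
Lemma~\ref{lem:zigzag} and take $U^{0}=u_{0}$ and $t_{2}=0$ in
Proposition~\ref{prop:approach}. Then $m$ and $M$ depend on $u_{0}$, and
$u(0)=u_{0}$. So, under (H1), (H2) and (H4), any two noncritical equilibria are
joined exactly by a trajectory with no initial jump.
\end{remark}

% ---------------------------------------------

\section{Sharpness}
\label{sec:6}

The following obstructions hold for every $\lambda>0$, every $T>0$ and every
admissible control.

\begin{theorem}
\label{thm:sharp}
Assume (H1), and let $u$ solve \eqref{eq:sys} with $u_{0}\in C[0,1]$.
\begin{itemize}
\item[(i)] Suppose that $f$ is constant on an interval containing all values of
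$u$ and $u_{0}$. If $u_{0}$ and $u(T)$ are equilibria, then $u(T)=u_{0}$.
\item[(ii)] If $f\in C^{\infty}(\mathbb{R})$, then $u(T)\in C^{\infty}[0,1]$ if
and only if $u_{0}\in C^{\infty}[0,1]$. Hence $\mathcal{A}_{T}(u_{0})$ contains
no ball of any space $C^{n}[0,1]$.
\item[(iii)] If (H2) holds, $u_{0}\in X^{r+2}$ and $u(T)$ does not take the
value $\theta$, then $u(T)^{(r+4)}+k(T)u_{0}^{(r+2)}$ has bounded variation.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $w=u-u_{0}$ vanishes for $t<0$ and satisfies
$(\kappa-\partial_{x}^{2})w=h*w$. Iterate this identity $j$ times. Since $w(T)$
is affine and $\int_{0}^{T}h=\kappa-k(T)$, we get
$$
\kappa^{j}\|w(T)\|_{0}\leq(\kappa-k(T))^{j}\sup_{t\leq T}\|w(t)\|_{0}.
$$
Letting $j\to\infty$ gives $w(T)=0$.

(ii) If $u_{0}\in C^{j}$, then $u\in C([0,T];C^{j+2})$, by induction from
\eqref{eq:ell}. This gives one implication. For the other, write the equation
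at time $T$ as
\begin{equation}
\label{eq:final}
u(T)''+k(T)u_{0}=\kappa u(T)-g(u(T))-\int_{0}^{T}h(T-t)u(t)\,dt.
\end{equation}
If $u(T)$ is smooth and $u_{0}\in C^{j}$, this shows that $u_{0}\in C^{j+2}$.
The last assertion holds because every ball of $C^{n}$ contains both smooth and
nonsmooth functions.

(iii) The proof of \eqref{eq:bound} uses only (H1), (H2) and $u_{0}\in X^{r+2}$.
As $u(T)$ avoids $\theta$, equation \eqref{eq:final} then shows that $u(T)$ and
$g(u(T))$ lie in $X^{r+4}$. It remains to bound the variation of $v^{(r+2)}$
for $v=u(t)$, uniformly in $t\in[0,T]$. By \eqref{eq:structure},
$$
v^{(r+2)}=\Phi-J\mu(v)(v')^{r-1}\big((v-\theta)_{+}\big)'.
$$
The function $(v-\theta)_{+}+\frac12\|v''\|_{0}x^{2}$ is Lipschitz, and it is a
maximum of two convex functions. Its derivative is therefore bounded and
monotone, which gives the required bound.
\end{proof}

\begin{corollary}
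Let $0<s<1$. In Theorem~\ref{thm:main}, the space $X^{r+5}=C^{r+4,1}$ of
targets cannot be replaced by $C^{r+4,s}$, and the space $X^{r+3}=C^{r+2,1}$ of
initial data cannot be replaced by $C^{r+2,s}$.
\end{corollary}

\begin{proof}
The space $C^{0,s}$ contains functions of unbounded variation. Apply
Theorem~\ref{thm:sharp}(iii), with $u(T)$ close to $\bar u$ in the first case
and $u(T)=\bar u$ in the second.
\end{proof}

\begin{corollary}
Assume (H1) and (H4), and let $f$ be $C^{\infty}$ on $(-\infty,\theta]$ and on
$[\theta,\infty)$. Let $u_{0}\geq0$ be smooth and let $\bar u$ be a noncritical
equilibrium. Then $\mathcal{A}_{T}(u_{0})$ contains a $C^{n}$-neighborhood of
$\bar u$, for some $n$, $m$, $M$ and $T$, if and only if $f$ is not
$C^{\infty}$ at $\theta$.
\end{corollary}

\begin{proof}
Either $f$ is smooth or (H2) holds for some $r$. Apply
Theorem~\ref{thm:sharp}(ii) or Theorem~\ref{thm:main}, respectively.
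\end{proof}

\begin{remark}
Take $f(u)=1$ for $u\leq\theta$ and $f(u)=2-e^{\theta-u}$ for $u>\theta$, with
$\lambda$ small. By Theorem~\ref{thm:main}, any cold equilibrium can be steered
exactly to any other, given suitable control bounds and enough time. By
Theorem~\ref{thm:sharp}(i), every such transfer must heat the device above
$\theta$ on the way, even when the target is cooler than the initial state.
\end{remark}

% ---------------------------------------------

\section{Conclusion}

For the one-dimensional ABC thermistor at small voltage, one singular point of
the resistivity turns the two heat transfer coefficients into a moving interior
control. With wide enough control bounds and in long enough time, the reachable
set then contains a ball around any given noncritical equilibrium, in a space
that is sharp in the H\"older scale. For a smooth resistivity it contains no
ball of finite smoothness. The result concerns the temperature at time $T$; we
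do not claim that the state can be kept at rest afterwards, which is impossible
for Caputo equations \cite{LZ}. Higher dimensions and large voltages are not
covered by our proof.

% ---------------------------------------------

\end{document}
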